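# Converting Phaseless Measurements into Signal Plus White Gaussian Noise: A Trichotomy for the Non-AWGN Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the measurements $y_k=|\langle x,f_k\rangle+\mu_k|^2$, where $\{f_1,\dots,f_m\}$ is a fixed frame for $\mathbb C^n$, $n\ge2$, and the $\mu_k$ are i.i.d. $\mathbb C\mathcal N(0,\rho^2)$. We ask whether randomized processing can turn $y$ into $x$ plus white Gaussian noise of variance $s\rho^2$, up to a global phase. We find the order, as $s\to\infty$, of the least total variation error achievable uniformly over $x\in\mathbb C^n$. It is $e^{-\Theta(s)}$ if the matrices $f_kf_k^*$ span the Hermitian matrices, $\Theta(1/(s\log s))$ for every other phase retrievable frame, and at least $1/2$ otherwise. Comparison of Fisher information matrices does not separate the first two cases.**

## I. Introduction

Let $\mathcal F=\{f_1,\dots,f_m\}$ be a frame for $\mathbb C^n$, $n\geq2$, with frame bounds $A\le B$. It is *phase retrievable* if the numbers $|\langle x,f_k\rangle|$ determine every $x$ up to a unimodular factor [4], [5]. It is *informationally complete* if the matrices $f_kf_k^*$ span the real space of Hermitian matrices. The second property says that $xx^*$ is a linear function of the squared magnitudes [3]. It implies the first, and it requires $m\ge n^2$.

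Balan [1] computed the Fisher information matrix of the non-additive noise model

$$y_k=|\langle x,f_k\rangle+\mu_k|^2,\qquad \mu\sim\mathbb C\mathcal N(0,\rho^2I_m), \tag{1.1}$$

and showed that its rank characterizes phase retrievability, as it does for additive noise. This suggests a question: can the noise in (1.1) be *made* additive and white? We would like to process $y$, without knowing $x$, into a vector distributed as

$$w=e^{i\theta}(x+\nu),\qquad \nu\sim\mathbb C\mathcal N(0,s\rho^2I_n), \tag{1.2}$$

where $\theta$ is uniform and independent of $\nu$. The factor $s$ is the price paid in variance.

Let $P_x$ and $Q_x$ be the laws of $y$ and $w$. The *conversion error* is the Le Cam deficiency [10]

$$\delta_{\mathcal F}(s)=\inf_K\ \sup_{x\in\mathbb C^n}\ \sup_E\ |KP_x(E)-Q_x(E)|, \tag{1.3}$$

where $K$ runs over Markov kernels and $E$ over Borel sets. By scaling, it does not depend on $\rho$. Any denoiser, test or confidence set designed for (1.2) can be applied to the output of $K$. For losses in $[0,1]$, its risk changes by at most the error of $K$.

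For linear Gaussian models, exact conversion is possible if and only if the Fisher information matrices are ordered [9]. We show that the same ordering holds between (1.1) and (1.2) for every phase retrievable frame and all large $s$. Nevertheless exact conversion is never possible, and the decay of the error is decided by informational completeness.

Fisher information for phase retrieval is studied in [1], [2], [5] and, more recently, [16]. We know of no earlier study of (1.3). The closest work is that of Lou, Bresler and Pananjady [12], [13], who convert one model into another by truncating signed kernels. In [13] they turn a scalar Gaussian observation into various smooth targets, with error $\varepsilon$ and variance polylogarithmic in $1/\varepsilon$, and deduce hardness results for sparse phase retrieval. We use the same truncation idea. The new difficulty is that the Gaussian mean lies in a subspace and all $m$ phases are lost. A kernel must therefore be extended from a singular cone while staying nearly positive.

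We also use deconvolution kernels [15] and the removal of Gaussian bias by imaginary noise [14]. The logarithm in the rate $1/(s\log s)$ is analogous to the gain in estimating nonsmooth functionals [6], [11].

## II. Fisher Information and the Conversion Error

Throughout, $|\cdot|$ is the Euclidean norm, and matrices carry the Hilbert–Schmidt norm unless stated otherwise. The positive constants $c,C$ may depend on $\mathcal F$ and may change from line to line. We take $\rho=1$ until Section V.

As in [1], let $\xi=\mathbf j(x)=(\operatorname{Re}x,\operatorname{Im}x)\in\mathbb R^{2n}$ and let $J$ represent multiplication by $i$. Let $\Phi_k$ be the symmetric matrix with $\langle\Phi_k\xi,\xi\rangle=|\langle x,f_k\rangle|^2$. Averaging Gaussian densities over the phases gives

$$\frac{dP_x}{dP_0}=\prod_{k=1}^m e^{-|\langle x,f_k\rangle|^2}I_0\big(2|\langle x,f_k\rangle|\sqrt{y_k}\big),\qquad \frac{dQ_x}{dQ_0}=e^{-|x|^2/s}I_0\Big(\frac{2|\langle x,w\rangle|}{s}\Big). \tag{2.4}$$

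By [1, Theorem 2.3], the Fisher information matrix of (1.1) is

$$\mathbb I(\xi)=4\sum_{k=1}^m\big(G_1(\langle\Phi_k\xi,\xi\rangle)-1\big)\Phi_k\xi\xi^T\Phi_k ,$$

where $G_1(a)-1$ is the Fisher information about $a$ in $|\sqrt a+\mu_1|^2$. By [1, Theorems 3.1 and 3.2], $\mathcal F$ is phase retrievable if and only if $\mathbb I(\xi)$ has rank $2n-1$ for all $\xi\ne0$. In that case there is $a_0>0$ with $\sum_k\langle\Phi_k\xi,\eta\rangle^2\ge a_0|\xi|^2|\eta|^2$ whenever $\eta\perp J\xi$.

Let $\mathbb J_s(\xi)$ be the Fisher information matrix of (1.2).

**Proposition 2.1:** If $\mathcal F$ is phase retrievable, then $\mathbb I(\xi)\ge cs\,\mathbb J_s(\xi)$ for all $\xi$ and all $s\ge1$. Conversely, if $\mathbb I\ge\mathbb J_s$ everywhere for some $s$, then $\mathcal F$ is phase retrievable.

*Proof.* Both matrices annihilate $J\xi$, so let $\eta\perp J\xi$ be a unit vector. The variable $|\sqrt a+\mu_1|^2$ has mean $1+a$ and variance $1+2a$. The scalar Cramér–Rao inequality gives $G_1(a)-1\ge1/(1+2a)$, hence

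$$\eta^T\mathbb I(\xi)\eta\ge\frac{4a_0|\xi|^2}{1+2B|\xi|^2}.$$

Since $w$ is a randomization of $x+\nu$, we have $\eta^T\mathbb J_s\eta\le2/s$. This settles the case $|\xi|\ge1$. By (2.4) and $I_1(t)\le tI_0(t)/2$, the score of (1.2) in direction $\eta$ has modulus at most $2|\xi|(1/s+|w|^2/s^2)$. Thus $\eta^T\mathbb J_s\eta\le C|\xi|^2/s^2$ for $|\xi|\le1$, which settles the other case.

For the converse, the identity $\mathbb E\,ww^*=xx^*+sI$ shows that $\mathbb J_s(\xi)$ has rank $2n-1$ for $\xi\neq0$. Hence so does $\mathbb I(\xi)$. □

Our main result is the following.

**Theorem 2.2:** Let $\mathcal F$ be a frame for $\mathbb C^n$, $n\ge2$. There are $c,C,s_0>0$, depending on $\mathcal F$, such that for all $s\ge s_0$:

1) If $\mathcal F$ is not phase retrievable, then $\delta_{\mathcal F}(s)\ge1/2$.

2) If $\mathcal F$ is phase retrievable but not informationally complete, then
$$\frac{c}{s\log s}\le\delta_{\mathcal F}(s)\le\frac{C}{s\log s}.$$

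3) If $\mathcal F$ is informationally complete, then $e^{-Cs}\le\delta_{\mathcal F}(s)\le e^{-cs}$.

One can always add noise to $w$, so $\delta_{\mathcal F}$ is nonincreasing. In particular it never vanishes.

A generic frame is phase retrievable when $m\ge4n-4$ [7]. It is informationally complete when $m\ge n^2$, because rank one projections span the Hermitian matrices. This gives:

**Corollary 2.3:** Fix a generic frame. As $\varepsilon\to0$, the variance factor $s$ needed for conversion with error $\varepsilon$ has order $1/(\varepsilon\log(1/\varepsilon))$ if $4n-4\le m<n^2$, and order $\log(1/\varepsilon)$ if $m\ge n^2$.

It suffices to prove Theorem 2.2 for Parseval frames. Indeed, let $S=\sum_kf_kf_k^*$. The Parseval frame $\mathcal F'=S^{-1/2}\mathcal F$ falls in the same case as $\mathcal F$, and $S^{1/2}x$ has the same coefficients in $\mathcal F'$ as $x$ has in $\mathcal F$. Multiplying the output of a kernel by $S^{\pm1/2}$, and then adding independent circular Gaussian noise to restore whiteness, gives

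$$\delta_{\mathcal F'}(Bs)\le\delta_{\mathcal F}(s)\le\delta_{\mathcal F'}(As).$$

From now on $S=I$.

## III. The Lower Bounds

Suppose $x$ and $x'$ have the same magnitudes and are not equal up to phase. Then $P_{\tau x}=P_{\tau x'}$ for all $\tau>0$, while the total variation distance between $Q_{\tau x}$ and $Q_{\tau x'}$ tends to $1$ as $\tau\to\infty$. This proves part 1.

The other lower bounds come from second derivatives at $x=0$, where both Fisher matrices vanish. Let $s\ge1$, and let $K$ be a kernel with error at most $\delta\in(0,1]$. For a Borel set $E$ put $\phi(y)=K(y,E)$ and

$$\Gamma=\sum_{k=1}^m\mathbb E_0[\phi(y)(y_k-1)]\,f_kf_k^*-\mathbb E_0\Big[1_E(w)\Big(\frac{ww^*}{s^2}-\frac Is\Big)\Big].$$

**Lemma 3.1:** $\|\Gamma\|_{op}\le e^2\,\delta\log(e/\delta)$.

*Proof.* For a unit vector $x$ let $\Delta(\tau)=KP_{\tau x}(E)-Q_{\tau x}(E)$. Expanding (2.4) gives $\Delta''(0)=2x^*\Gamma x$.

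Both terms of $\Delta$ are Gaussian convolutions of functions with values in $[0,1]$. So $\Delta$ is entire and $|\Delta(\tau)|\le2e^{(\operatorname{Im}\tau)^2}$. On the real axis, $|\Delta|\le\delta$. Put $\ell=\sqrt{\log(e/\delta)}\ge1$. The three lines theorem gives

$$|\Delta(\tau)|\le\delta e^{2\ell|\operatorname{Im}\tau|}\qquad\text{for }|\operatorname{Im}\tau|\le\ell .$$

Cauchy's estimate on $|\tau|=1/\ell$ now yields $|\Delta''(0)|\le2e^2\delta\ell^2$. □

**Proposition 3.2:** Let $\mathcal F$ be Parseval and $s\ge1$. If $\mathcal F$ is not informationally complete, or if $s\le n/12$, then

$$\delta\log(e/\delta)\ge\frac1{90\,s\sqrt n}.$$

*Proof.* Let $W$ be Hermitian with trace zero and norm one, and put $\lambda=|(f_k^*Wf_k)_k|$. If $\mathcal F$ is not informationally complete we can choose $W$ with $\lambda=0$; the trace condition is then automatic, since $\operatorname{tr}W=\sum_kf_k^*Wf_k$. In general the map $W\mapsto(f_k^*Wf_k)_k$ has nuclear norm at most $\sum_k|f_k|^2=n$. So we can choose $W$ with $\lambda\le n/(n^2-1)\le2/n$.

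Take $E=\{w^*Ww>0\}$. Under $Q_0$, the variable $V=w^*Ww/s$ is a linear combination of independent centered exponential variables, with $\mathbb EV^2=1$ and $\mathbb EV^4\le9$. By Hölder's inequality, $\mathbb EV_+=\frac12\mathbb E|V|\ge\frac16$. Under $P_0$, the variables $y_k-1$ are centered and orthonormal, and $|\phi-\frac12|\le\frac12$. Hence

$$\sqrt n\,\|\Gamma\|_{op}\ge|\operatorname{tr}W\Gamma|\ge\frac1{6s}-\frac\lambda2\ge\frac1{12s}.$$

Apply Lemma 3.1. □

This gives the lower bound in part 2. It also shows that the constants in the upper bound of part 3 must depend on $n$, even for Parseval frames.

*Proof of the lower bound in part 3.* Since $n\ge2$, some unit vector $x_0$ is parallel to none of the nonzero $f_k$. For small $\eta>0$, the matrix $W=(1-\eta)I-x_0x_0^*$ satisfies $f_k^*Wf_k\ge0$ for all $k$, while $x_0^*Wx_0<0$. Let

$$E=\{w^*Ww\le-(n+1)s^2\}.$$

This set contains a unit ball centered at $Csx_0$, so $Q_0(E)\ge e^{-C's}$. Using $y_k\ge0$, $0\le\operatorname{tr}W\le n$ and $\mathbb E_0\phi\le Q_0(E)+\delta$, we get

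$$\operatorname{tr}W\Gamma\ge-n\big(Q_0(E)+\delta\big)+(n+1)Q_0(E)=Q_0(E)-n\delta .$$

By Lemma 3.1, $e^{-C's}\le C\delta\log(e/\delta)\le C\sqrt\delta$. □

## IV. The Case of Phase Retrievable Frames

We complexify the realification. Let $u\cdot v=\sum_ju_jv_j$ be the bilinear product. For $\xi=(\xi',\xi'')\in\mathbb C^{2n}$, $z\in\mathbb C^{2m}$ and $a\in\mathbb C^m$, set

$$X(\xi)=(\xi'+i\xi'')(\xi'-i\xi'')^T,\qquad a(z)=(z_k^2+z_{m+k}^2)_{k\le m},\qquad t(a)=\sum_ka_k .$$

Thus $X(\mathbf j(x))=xx^*$. Every matrix $X$ of rank at most one equals $X(\xi)$ for some $\xi$ with $|\xi|^2=\|X\|$, and $\xi$ can be taken real if $X\ge0$.

Let $F:\mathbb R^{2n}\to\mathbb R^{2m}$ be the realified analysis operator, which is an isometry. Then $y=a(F\xi+\mu)$. The torus $\mathbb T^m$ acts by rotations of the planes $(z_k,z_{m+k})$. Functions of $y$ are the same as $\mathbb T^m$-invariant functions on $\mathbb R^{2m}$.

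Call an entire function $g$ on $\mathbb C^{2n}$ *invariant* if $g(e^{\theta J}\xi)=g(\xi)$ for real $\theta$, and hence for complex $\theta$. The map $e^{\theta J}$ multiplies the two factors of $X(\xi)$ by $e^{\pm i\theta}$. So $g(\xi)$ depends only on $X(\xi)$, by continuity when $X(\xi)=0$. We write this value as $g[X]$.

On $\mathbb C^{2d}$ let $\gamma_s(u)=(\pi s)^{-d}e^{-u\cdot u/s}$. The density of (1.2) at $w\in\mathbb R^{2n}$ is

$$q(\xi,w)=\frac1{2\pi}\int_0^{2\pi}\gamma_s(e^{\theta J}w-\xi)\,d\theta .$$

It is an invariant entire function of $\xi$. For real $\xi$ and a function $D$ on $\mathbb R^{2n}$, put

$$\mathcal M_\xi D(w)=\frac1{2\pi}\int_0^{2\pi}(\gamma_sD)(e^{\theta J}w-\xi)\,d\theta,\qquad L_v(u)=e^{(2u\cdot v-v\cdot v)/s}.$$

Then

$$q(\xi+v,\cdot)=\mathcal M_\xi L_v,\qquad \int\mathcal M_\xi D=\int\gamma_sD. \tag{4.5}$$

The first lemma turns a signed kernel into a Markov kernel.

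**Lemma 4.1:** Let $\kappa(z,w)$ be real, Borel, $\mathbb T^m$-invariant in $z\in\mathbb R^{2m}$, and of integral one in $w$. Suppose that for each $z$ there are a real $\xi$ and a function $D\ge0$ with

$$|\kappa(z,\cdot)-q(\xi,\cdot)|\le\mathcal M_\xi D,\qquad\int\gamma_s\,(D-1)_+\le\alpha .$$

Then $K=\kappa_+/\int\kappa_+\,dw$ is a Markov kernel that depends only on $a(z)$, and $\|K(z,\cdot)-\kappa(z,\cdot)\|_1\le2\alpha$ for all $z$.

*Proof.* We have $\kappa(z,\cdot)\ge\mathcal M_\xi(1-D)$, so $\int\kappa_-\le\alpha$ by (4.5). Removing $\kappa_-$ and normalizing each change $\kappa$ by $\int\kappa_-$ in $L^1$. □

The second lemma gives a reconstruction map that is holomorphic near noiseless data.

**Lemma 4.2:** Let $\mathcal F$ be phase retrievable. There is a continuous map $\Pi$ from $\mathbb C^{2m}$ to the matrices of rank at most one, depending only on $a(z)$, such that $\|\Pi(z)\|\le C|z|^2$ and:

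1) For real $z$, $\Pi(z)=X(\xi)$ for some real $\xi$ with $|\xi|\le|z|$. We call $\xi$ a *lift* of $z$. Every real $\xi$ is a lift of $F\xi$.

2) If $\xi$ is a lift of $z$, there is a Borel map $v:\mathbb C^{2m}\to\mathbb C^{2n}$, real on real vectors, with $\Pi(z+\zeta)=X(\xi+v(\zeta))$ and $|v(\zeta)|\le C|\zeta|$.

3) If $z=F\xi$, then $v$ can be chosen holomorphic on $|\zeta|<c_0|\xi|$.

The constants $C,c_0>0$ depend only on $\mathcal F$.

*Proof.* The map $xx^*\mapsto(|\langle x,f_k\rangle|^2)_k$ is injective on the compact manifold of rank one projections. It is also an immersion. Indeed, a tangent vector $xh^*+hx^*$ has the form $x_1x_1^*-x_2x_2^*$, and by phase retrievability it is annihilated only if it is zero. So the image $\mathcal V\subset\mathbb R^m$ is a compact connected real analytic submanifold.

Compose the nearest point projection onto $\mathcal V$ with the inverse map. The result is real analytic near $\mathcal V$, so it extends to a holomorphic map $\Pi_1$ on a small tube $U\subset\mathbb C^m$ around $\mathcal V$. By the identity theorem, $\Pi_1$ has rank one and trace one throughout $U$.

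Let $\chi:\mathbb C^m\to[0,1]$ be smooth, compactly supported in $U$, and equal to $1$ near $\mathcal V$. With $a=a(z)$ and $t=t(a)$, define

$$\Pi(z)=\chi(a/t)^2\;t\,\Pi_1(a/t)$$

if $t\ne0$ and $a/t\in U$, and $\Pi(z)=0$ otherwise. Then $\|\Pi(z)\|\le C|t|$, and 1) holds because $t=|z|^2$ for real $z$.

For $|\zeta|\ge c_0|z|$, take any Borel choice of $\xi+v$ with $X(\xi+v)=\Pi(z+\zeta)$ and $|\xi+v|^2=\|\Pi(z+\zeta)\|$, real when $\zeta$ is real. Then $|v|\le C|\zeta|$.

By homogeneity it remains to treat $|z|=1$ and the ball $|\zeta|<c_0$. If $\chi(a/t)$, evaluated at $z+\zeta$, vanishes on this ball, take $v=0$. Otherwise, for small $c_0$, the point $a/t$ stays in a fixed compact subset of $U$. Then $Z(\zeta)=t\,\Pi_1(a/t)$ is holomorphic and uniformly Lipschitz on the ball, and $Z(0)=x_0x_0^*$ with $|x_0|=1$. Choose the phase of $x_0$ so that $\xi=\chi(a(z))\,\mathbf j(x_0)$. The rank one factorization

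$$Z=\frac{Zx_0}{\sqrt{x_0^*Zx_0}}\;\frac{x_0^*Z}{\sqrt{x_0^*Zx_0}}$$

gives $Z(\zeta)=X(\xi_1(\zeta))$. Here $\xi_1$ is holomorphic, uniformly Lipschitz, real for real $\zeta$, and $\xi_1(0)=\mathbf j(x_0)$. Set $v=\chi(a/t)\xi_1-\xi$. If $z=F\xi$, then $\chi(a/t)=1$ on the ball for small $c_0$, which gives 3). □

*Proof of the upper bound in part 2 of Theorem 2.2.* Fix a real radial Schwartz function $\varphi$ on $\mathbb R^{2m}$ with integral one and with $\hat\varphi$ supported in the unit ball. Let $\Lambda^2=\frac14\log s$ and $\varphi_\Lambda=\Lambda^{2m}\varphi(\Lambda\,\cdot)$. Define $\psi$ by $\hat\psi(\omega)=e^{|\omega|^2/4}\hat\varphi(\omega/\Lambda)$. Then $\psi$ is real and radial, $\int\psi=1$, and $\psi*\gamma_1=\varphi_\Lambda$. Bounding by a Sobolev norm of $\hat\psi$ gives

$$N:=\int|\psi(\zeta)|(1+|\zeta|^4)\,d\zeta\le Ce^{\Lambda^2/2}=Cs^{1/8}.$$

Set

$$\kappa(z,w)=\int_{\mathbb R^{2m}}\psi(\zeta)\,q[\Pi(z+\zeta),w]\,d\zeta .$$

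This function is $\mathbb T^m$-invariant in $z$ and has integral one in $w$.

First we bound its negative part. Let $\xi$ be a lift of $z$. By (4.5), $\kappa(z,\cdot)-q(\xi,\cdot)=\mathcal M_\xi(D_1+D_2)$. Here $D_1$ and $D_2$ are the integrals of $\psi(\zeta)(L_{v(\zeta)}-1)$ over $|\zeta|\le\sqrt s$ and $|\zeta|>\sqrt s$, respectively. For real $v$, under $\gamma_s$ the variable $L_v$ is lognormal with mean one, and its logarithm has variance $2|v|^2/s$. Therefore

$$\|D_1\|_{L^4(\gamma_s)}\le CN/\sqrt s,\qquad\|D_2\|_{L^1(\gamma_s)}\le2N/s^2 .$$

Since $(|D_1|+|D_2|-1)_+\le D_1^4+|D_2|$, Lemma 4.1 applies with $\alpha=Cs^{-3/2}$.

Next we bound the bias. With $v$ as in Lemma 4.2(3),

$$\mathbb E\,\kappa(F\xi+\mu,\cdot)=\int\varphi_\Lambda(\zeta)\,q(\xi+v(\zeta),\cdot)\,d\zeta .$$

For real $\xi$ we have $\|\nabla_\xi^2q(\xi,\cdot)\|_1\le C/s$. As $q$ is even in $\xi$, also $\|\nabla_\xi q(\xi,\cdot)\|_1\le C|\xi|/s$. Moreover

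$$|\xi|\,|v(\zeta)+v(-\zeta)|\le C|\zeta|^2 ,$$

by Cauchy's estimates if $|\zeta|\le c_0|\xi|/2$, and by Lemma 4.2(2) otherwise. Taylor's formula now gives

$$\|q(\xi+v(\zeta),\cdot)+q(\xi+v(-\zeta),\cdot)-2q(\xi,\cdot)\|_1\le C|\zeta|^2/s .$$

Since $\varphi_\Lambda$ is even, the bias is at most $C/(s\Lambda^2)$ in $L^1$, uniformly in $\xi$. Thus $\delta_{\mathcal F}(s)\le Cs^{-3/2}+C/(s\log s)$. □

## V. The Case of Informationally Complete Frames

We now construct a signed kernel with no bias at all. Let $\mu,\mu',\mu''$ be independent with density $\gamma_1$ on $\mathbb R^{2m}$. We use the data $a(F\xi+\rho\mu)$, where $\rho\in(0,1]$ is chosen below. The target is still $q$, so the quantity we bound is $\delta_{\mathcal F}(s/\rho^2)$.

For an invariant entire function $g$ and real $\xi$, put

$$\|g\|_{\xi,\epsilon}=\sup_{v\in\mathbb C^{2n}}|g(\xi+v)|\,e^{-\epsilon|v|^2}.$$

Let $\mathcal G_\epsilon$ be the Banach space of invariant entire functions with $\|g\|:=\|g\|_{0,2\epsilon}<\infty$. Note that

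$$\|g\|\le e^{2\epsilon|\xi|^2}\|g\|_{\xi,\epsilon}. \tag{5.6}$$

Let $\mathcal S_d(b,\beta)$ be the space of entire functions $r$ that satisfy $|r(\xi)|\le Ne^{-b|\xi|^2}$ on $\mathbb R^d$ and $|r(\xi)|\le Ne^{\beta|\xi|^2}$ on $\mathbb C^d$ for some $N$. The least such $N$ is the norm.

As a first estimator of $g(\xi)$, define for real $z$

$$T_\rho g(z)=\mathbb E\;g\big[\Pi\big(z+\sqrt{1-\rho^2}\,\mu''+i\mu'\big)\big].$$

It is $\mathbb T^m$-invariant, and $T_\rho1=1$. Its bias is concentrated near the origin.

**Lemma 5.1:** Let $\mathcal F$ be phase retrievable. There are $\epsilon_0,b,C>0$ such that for all $\epsilon\le\epsilon_0$, $\rho\in(0,1]$ and $g\in\mathcal G_\epsilon$:

1) $|T_\rho g(z)|\le C\|g\|_{\xi,\epsilon}$ whenever $\xi$ is a lift of $z$.

2) The residual $r(\xi)=g(\xi)-\mathbb E\,T_\rho g(F\xi+\rho\mu)$ does not depend on $\rho$. It extends to an invariant element of $\mathcal S_{2n}(b,1)$ of norm at most $C\|g\|$.

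*Proof.* For small $\epsilon_0$, statement 1) follows from Lemma 4.2(2) and Gaussian integrability.

The vector $\rho\mu+\sqrt{1-\rho^2}\mu''$ has the law of $\mu$, so

$$r(\xi)=g(\xi)-\int T_1g(z)\,\gamma_1(z-F\xi)\,dz .$$

From $\|\Pi(z)\|\le C|z|^2$ we get $|T_1g(z)|\le C\|g\|e^{|z|^2/4}$. Hence $r$ is entire and invariant, with $|r(\xi)|\le C\|g\|e^{|\xi|^2}$.

For real $\xi$, write $r(\xi)=\mathbb E[g(\xi)-g(\xi+v(\zeta))]$, where $\zeta=\mu+i\mu'$ and $v$ is as in Lemma 4.2(3). The law of $\zeta$ is invariant under multiplication by unimodular scalars. By the mean value property, the ball $|\zeta|<c_0|\xi|$ contributes zero. Therefore, for small $\epsilon_0$,

$$|r(\xi)|\le2\|g\|\;\mathbb E\big[e^{C\epsilon|\zeta|^2};\,|\zeta|\ge c_0|\xi|\big]\le C\|g\|\,e^{-c_0^2|\xi|^2/2}.\qquad\square$$

We need a standard fact about Gelfand–Shilov spaces [8], and include its proof.

**Lemma 5.2:** Given $b,\beta>0$, there are $b',\beta'>0$ such that every $r\in\mathcal S_d(b,\beta)$ of norm at most one satisfies $|r(\xi+i\eta)|\le e^{-b'|\xi|^2+\beta'|\eta|^2}$ for all real $\xi,\eta$.

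*Proof.* Let $0<|\eta|\le c|\xi|$. Consider $\tau\mapsto r(\xi+\tau\eta/|\eta|)$ on the upper half disc of radius $|\xi|/2$. Its modulus is at most $e^{-b|\xi|^2/4}$ on the diameter and $e^{9\beta|\xi|^2/4}$ on the arc. The arc has harmonic measure $O(c)$ at the point $i|\eta|$. For small $c$, the two constants theorem gives $|r(\xi+i\eta)|\le e^{-b|\xi|^2/8}$. For $|\eta|>c|\xi|$, the growth bound suffices if $\beta'$ is large. □

Informational completeness enters only through the next lemma.

**Lemma 5.3:** Let $\mathcal F$ be informationally complete and $b>0$. There are $b_1,\beta_1>0$ and a bounded linear map $r\mapsto h$, from the invariant elements of $\mathcal S_{2n}(b,1)$ to $\mathcal S_{2m}(b_1,\beta_1)$, such that $h(z)$ depends only on $a(z)$ and $h(F\xi)=r(\xi)$.

*Proof.* Let $r$ have norm at most one. Put $\sigma=b'/2$ and $r_1(\xi)=e^{\sigma\xi\cdot\xi}r(\xi)$. By Lemma 5.2 and a contour shift, $|\hat r_1(\omega)|\le Ce^{-c|\omega|^2}$ on $\mathbb R^{2n}$. Identify $\omega$ with a vector in $\mathbb C^n$. Averaging the Fourier inversion formula over the phase of $x$ gives

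$$r_1(\mathbf j(x))=(2\pi)^{-2n}\int\hat r_1(\omega)\,J_0(|\langle x,\omega\rangle|)\,d\omega ,$$

where $J_0$ is the Bessel function of order zero.

By informational completeness there is a linear map $Y:\mathbb C^m\to\mathbb C^{n\times n}$, Hermitian on $\mathbb R^m$, with $Y(a(F\xi))=X(\xi)$. Define

$$h_0(a)=(2\pi)^{-2n}\int\hat r_1(\omega)\,J_0\big(\sqrt{\omega^*Y(a)\omega}\big)\,d\omega .$$

Then $h_0(a(F\xi))=r_1(\xi)$. The function $J_0$ is even and entire, with $|J_0(\tau)|\le e^{|\operatorname{Im}\tau|}$. So $h_0$ is entire and, for some $C_1$ and all $\ell\ge0$,

$$|h_0(a)|\le Ce^{C_1|a|}\ \text{ on }\mathbb C^m,\qquad|h_0(a)|\le Ce^{C_1\ell}\ \text{ if $a$ is real and }Y(a)\ge-\ell I. \tag{5.7}$$

We use an entire cutoff to suppress $h_0$ where $Y(a)$ is far from positive. Let

$$R(a)=c\operatorname{tr}\big[(Y(a)^2-t\,Y(a))^2\big],\qquad t=t(a),$$

with $c>0$ so small that $0\le R\le t^4$ on the orthant $\mathbb R^m_+$. This homogeneous quartic vanishes at every $a(F\xi)$. If $R(a)=0$ on the orthant, the eigenvalues of $Y(a)$ lie in $\{0,t\}$. By compactness of the simplex, there is $\vartheta\in(0,1)$ such that each $a\in\mathbb R^m_+$ satisfies

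$$Y(a)\ge-\frac{\sigma t}{2C_1}I\qquad\text{or}\qquad R(a)\ge\vartheta t^4. \tag{5.8}$$

For $\lambda>0$ put

$$M(a)=e^{-\lambda t}\sum_{j\ge0}\frac{\lambda^j}{j!}\;t^{\,j-4\lfloor j/4\rfloor}\,\big(t^4-R(a)\big)^{\lfloor j/4\rfloor}.$$

This is an entire function of exponential type, and $M=1$ wherever $R=0$. On the orthant, $0\le M\le1$. In the second case of (5.8),

$$M(a)\le(1-\vartheta)^{-1}\exp\big(-\lambda t\,[1-(1-\vartheta)^{1/4}]\big).$$

Choose $\lambda$ with $\lambda[1-(1-\vartheta)^{1/4}]\ge C_1$. Since $|a|\le t$ on the orthant, (5.7) gives $|Mh_0|\le Ce^{\sigma t/2}$ in both cases of (5.8). Finally set $h(z)=e^{-\sigma t}M(a)h_0(a)$ with $a=a(z)$. For real $z$ we have $t=|z|^2$, so $h$ has the required properties with $b_1=\sigma/2$. □

Together these lemmas give an unbiased estimator that is controlled by the size of $g$ near the reconstructed signal.

**Proposition 5.4:** Let $\mathcal F$ be informationally complete. There are $\rho,\epsilon,C>0$ and a linear map $T$, from $\mathcal G_\epsilon$ to the continuous $\mathbb T^m$-invariant functions on $\mathbb R^{2m}$, such that:

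1) $\mathbb E\,Tg(F\xi+\rho\mu)=g(\xi)$ for all real $\xi$.

2) $T1=1$, and $|Tg(z)|\le C\|g\|_{\xi,\epsilon}$ whenever $\xi$ is a lift of $z$.

3) For each $z$, the functional $g\mapsto Tg(z)$ is bounded on $\mathcal G_\epsilon$.

*Proof.* Let $r$ be the residual of Lemma 5.1 and $h$ its extension from Lemma 5.3. By Lemma 5.2,

$$|h(z+i\eta)|\le C\|g\|\,e^{-b_2|z|^2+\beta_2|\eta|^2},$$

where $C,b_2,\beta_2$ depend on neither $\rho$ nor $\epsilon\le\epsilon_0$. Fix $\rho\le1$ with $\beta_2\rho^2\le\frac12$, and $\epsilon\le\epsilon_0$ with $2\epsilon\le b_2$. Set

$$Tg(z)=T_\rho g(z)+\mathbb E\,h(z+i\rho\mu').$$

By the mean value property, $\mathbb E\,h(F\xi+\rho\mu+i\rho\mu')=h(F\xi)=r(\xi)$. This gives 1).

If $g=1$, then $r=0$ and $h=0$, so $T1=1$. The second term of $Tg(z)$ has modulus at most $C\|g\|e^{-b_2|z|^2}$. By (5.6) and $|\xi|\le|z|$, this is at most $C\|g\|_{\xi,\epsilon}$. With Lemma 5.1(1) we get 2). Statement 3) follows from the bound on $h$ and from $\|\Pi(z)\|\le C|z|^2$. □

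*Proof of the upper bound in part 3 of Theorem 2.2.* For $s\ge4/\epsilon$, the exponent $\tau=(2u\cdot v-v\cdot v)/s$ of $L_v(u)$ satisfies

$$|\tau|\le\frac\epsilon2|v|^2+\frac{4|u|^2}{\epsilon s^2},\qquad|\tau|\le\frac{1+|u|}{s}\,(2|v|+|v|^2). \tag{5.9}$$

By the first inequality, for large $s$ the map $w\mapsto q(\cdot,w)\in\mathcal G_\epsilon$ is continuous, and

$$\int\|q(\cdot,w)\|\,dw\le\int\gamma_s(w)\,e^{4|w|^2/(\epsilon s^2)}\,dw\le C. \tag{5.10}$$

The integral of this map is the constant function $1$. Define

$$\kappa(z,w)=\operatorname{Re}\,\big(Tq(\cdot,w)\big)(z).$$

By Proposition 5.4, $\int\kappa(z,w)\,dw=1$ and $\mathbb E\,\kappa(F\xi+\rho\mu,w)=q(\xi,w)$.

Let $\xi$ be a lift of $z$. Apply Proposition 5.4(2) to $q(\cdot,w)-q(\xi,w)$ and use (4.5). This gives $|\kappa(z,\cdot)-q(\xi,\cdot)|\le\mathcal M_\xi D$, where

$$D(u)=C\sup_{v\in\mathbb C^{2n}}|L_v(u)-1|\,e^{-\epsilon|v|^2}\le C\,\frac{1+|u|}{s}\,e^{C|u|^2/s^2}.$$

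The last step uses (5.9) and $|e^\tau-1|\le|\tau|e^{|\tau|}$. For large $s$ we thus have $D\le1$ on a ball $|u|\le cs$, and

$$\int\gamma_s\,(D-1)_+\le\int_{|u|>cs}\gamma_sD\le e^{-c's}.$$

Lemma 4.1 gives $\delta_{\mathcal F}(s/\rho^2)\le e^{-c's}$. Since $\rho$ depends only on $\mathcal F$, the proof of Theorem 2.2 is complete. □

The same argument shows that the slow rate in part 2 is caused by weak signals.

**Theorem 5.5:** Let $\mathcal F$ be any phase retrievable frame. For all large $s$ there is a kernel from (1.1) to (1.2) whose total variation error at each $x$ is at most $e^{-cs}+Ce^{-c|x|^2/\rho^2}$.

*Proof.* Reduce to $\rho=1$ and $S=I$ as in Section II. Repeat the last proof with $T_1$ in place of $T$ and with $\epsilon=\epsilon_0$. By Lemma 5.1(1), the negative part is bounded as before. By Lemma 5.1(2) and (5.10), the bias at $\xi$ is at most $Ce^{-b|\xi|^2}$ in $L^1$. □

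## VI. Conclusion

For every fixed frame in dimension $n\ge2$, we found the order of the error in converting the non-AWGN model into signal plus white noise, up to a global phase. Phase retrievability is equivalent both to domination of the Fisher information for large $s$ and to convergence of the error to zero. Exponential convergence, uniformly over all signals, is equivalent to informational completeness. The results hold unchanged for measurements $|\langle x,f_k\rangle+\mu_k|^p$ with $p\neq0$, which are invertible functions of (1.1). We have not determined the best constants or their exact dependence on the dimension.
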